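# Norm convergence of the Wang–Song iteration for linear operators: a Fredholm criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wang–Song iteration combines the resolvent of a bifunction with the powers $T^n$ and $S^n$ of two mappings. We study its norm convergence for linear data in a real Hilbert space. Fix a linear contraction $S$, a bounded monotone linear operator $A$ defining the bifunction, and any parameters allowed by the weak convergence theorem of Wang and Song. The iteration converges in norm for every linear contraction $T$ and every starting point if and only if $(I-S)^*(I-S)+A^*A$ is zero or Fredholm. Otherwise norm convergence fails for orthogonal operators $T$ arbitrarily close to the identity in trace norm. In infinite dimensions this happens already when $A=0$ and $S$ is the reflection in a hyperplane.

**Keywords:** equilibrium problem; modified Mann iteration; linear contraction; norm convergence; Fredholm operator

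## 1 Introduction and preliminaries

Let $H$ be a real Hilbert space, and let $A$ be a bounded linear operator on $H$ which is monotone, that is, $\langle Ax,x\rangle\ge0$ for all $x$. The equilibrium problem for the bifunction $F(x,y)=\langle Ax,y-x\rangle$ asks for a point $\bar x$ with $F(\bar x,y)\ge0$ for all $y\in H$. Its solution set is $\ker A$, and the resolvents of $F$ are the operators $(I+rA)^{-1}$, $r>0$.

A *contraction* will always mean a linear operator of norm at most one. An operator is *Fredholm* if its range is closed and its kernel and cokernel are finite-dimensional. We write $\|\cdot\|_1$ for the trace norm and $\rightharpoonup$ for weak convergence.

Given contractions $T$ and $S$, put $\Phi=\ker(I-T)\cap\ker(I-S)\cap\ker A$, and let $P_\Phi$ be the orthogonal projection onto $\Phi$. The iteration of Wang and Song [1] takes the form

$$
\begin{cases}
y_0\in H,\\
x_n=R_ny_n,\qquad R_n=(I+r_nA)^{-1},\\
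y_{n+1}=\alpha_nx_n+\beta_nT^nx_n+\gamma_nS^nx_n,\qquad n\ge0.
\end{cases}\tag{1.1}
$$

We call the parameters *admissible* if they satisfy the restrictions of [1, Theorem 2.1]:

$$
\alpha_n,\beta_n,\gamma_n\ge0,\quad \alpha_n+\beta_n+\gamma_n=1,\quad \liminf\alpha_n\beta_n>0,\quad\liminf\alpha_n\gamma_n>0,\quad\inf r_n>0.
$$

**Remark 1.1** The use of powers in the Mann iteration goes back to Schu [2]. The combination of a Mann step with the resolvent of a bifunction was studied by Takahashi and Zembayashi [3]. The theorem in [1] concerns nonlinear mappings in Banach spaces and asserts weak convergence.

For nonlinear mappings, the examples of Genel and Lindenstrauss [4] and Hundal [5] show that iterations of this kind need not converge in norm. Linearity usually restores norm convergence. For the Mann iteration of one contraction, this was proved by Baillon, Bruck and Reich [6] with constant weights, and recently by Bauschke and Gao [7] and Bartz, Bauschke and Gao [8] with variable weights. It also holds for periodic and quasi-periodic products of orthogonal projections [9, 10]. The linear counterexamples of Paszkiewicz, Kopecká and Müller [11–13] use at least three projections, taken in an order constructed for the purpose.

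We ask whether linearity gives norm convergence in (1.1), where the schedule is prescribed. For each $S$, each $A$ and each admissible choice of parameters, we decide whether it does so for all $T$. Apart from the case $S=I$, $A=0$, the usual compactness condition turns out to be necessary. In particular, a rank-one perturbation of that case destroys norm convergence in infinite dimensions.

We need three lemmas. We also use the elementary inequality

$$
\|W^*e-e\|^2\le2\|e\|\,\|We-e\|,\tag{1.2}
$$

valid for every contraction $W$.

**Lemma 1.2** *For admissible parameters, $\|x_{n+1}\|\le\|y_{n+1}\|\le\|x_n\|\le\|y_0\|$ and $x_n\rightharpoonup P_\Phi y_0$. Moreover, with $C$ depending only on the parameters,*

$$
\sum_n\Big(\|x_{n+1}-x_n\|^2+\|(T^n-I)x_n\|^2+\|(T-I)x_n\|^2+\|(S-I)x_n\|^2+\|Ax_n\|^2\Big)\le C\|y_0\|^2.
$$

*Proof* Since $y_n-x_n=r_nAx_n$, monotonicity gives $\|x_n\|^2\le\|y_n\|^2-\|y_n-x_n\|^2$. Also

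$$
\|y_{n+1}\|^2\le\|x_n\|^2-\alpha_n\beta_n\|(T^n-I)x_n\|^2-\alpha_n\gamma_n\|(S^n-I)x_n\|^2.
$$

Summing, and estimating finitely many initial terms trivially, we bound the square sums of $y_n-x_n$, $Ax_n$, $(T^n-I)x_n$ and $(S^n-I)x_n$, and hence that of $x_{n+1}-x_n$. Next,

$$
\|(T-I)x_n\|\le\|(T^n-I)x_n\|+\|(T^{n+1}-I)x_{n+1}\|+2\|x_{n+1}-x_n\|,
$$

and likewise for $S$. This proves the estimate, which places all weak cluster points in $\Phi$. By (1.2), $\langle x_n,p\rangle=\langle y_0,p\rangle$ for $p\in\Phi$. So the only weak cluster point is $P_\Phi y_0$. □

For a function $g$ from an interval $\mathcal I=[s_-,s_+]$ to a Hilbert space, put

$$
\|g\|_*=\sup_{s\in\mathcal I}\Big\|\int_{s_-}^s g\,\Big\|.
$$

Integration by parts shows that, for a scalar Lipschitz function $f$,

$$
\|fg\|_*\le\Big(\sup|f|+\int_{\mathcal I}|f'|\Big)\|g\|_*.\tag{1.3}
$$

**Lemma 1.3** *Let $M_0(s)$ and $M_1(s)$ be norm-continuous families of bounded skew-adjoint operators on $\mathcal I$. Let $V'=M_0V$, $V(s_-)=I$, and $X'=(M_0+M_1)X$. Let $X^\circ$ be Lipschitz with $X^\circ(s_-)=X(s_-)$, and put $\rho=(X^\circ)'-(M_0+M_1)X^\circ$. Then*

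$$
\sup_{\mathcal I}\|X-X^\circ\|\le\Big(1+\int_{\mathcal I}\|M_1\|\Big)\|V^{-1}\rho\|_*.
$$

*Proof* Put $Y(s)=V(s)\int_{s_-}^sV^{-1}\rho$. The function $e=X^\circ-X-Y$ vanishes at $s_-$ and satisfies $e'=(M_0+M_1)e+M_1Y$. By skew-adjointness, $\|Y\|\le\|V^{-1}\rho\|_*$ and $\|e\|\le\int\|M_1Y\|$. □

The last lemma is a variant of the adiabatic theorem [14]. Our coefficients will only be Lipschitz, because the weights are arbitrary. To compensate, we average over the large parameter.

**Lemma 1.4** *Let $|\mathcal I|\le c$, and let $G(s)$ be a $c$-Lipschitz family of real skew-symmetric matrices whose nonzero eigenvalues have modulus at least $\mu\in(0,1]$. Let $\rho$ be measurable, with $\|\rho(s)\|\le1$ and $\rho(s)\perp\ker G(s)$. For $\lambda\ge1$, let $V_l'=l\lambda GV_l$, $V_l(s_-)=I$. Then, for every integer $L\ge1$,*

$$
\frac1L\sum_{l=L+1}^{2L}\|V_l^{-1}\rho\|_*\le C\lambda\mu^{-1}L^{-1/6},
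$$

*where $C$ depends only on $c$.*

*Proof* Cut $\mathcal I$ into intervals of length $\delta=L^{-2/3}$. An incomplete interval contributes at most $\delta$. On $[s_0,s_0+\delta]$ we have

$$
\|V_l(s)V_l(s_0)^{-1}-e^{l\lambda(s-s_0)G(s_0)}\|\le cL\lambda\delta^2.
$$

Since $\rho(s)$ is the image under $G(s)$ of a vector of norm at most $1/\mu$, its component in $\ker G(s_0)$ has norm at most $c\delta/\mu$.

Take an orthonormal basis of complex eigenvectors of $G(s_0)$, and let $\rho_\theta$ be a coordinate of $\rho$ belonging to an eigenvalue $i\theta\ne0$. The functions $e^{il\lambda\theta s}$ are orthogonal on every interval of length $2\pi/(\lambda|\theta|)$. Covering $[s_0,s_0+\delta]$ by such intervals, we obtain from the Bessel and Cauchy–Schwarz inequalities

$$
\sum_l\Big|\int_{s_0}^{s_0+\delta}e^{-il\lambda\theta s}\rho_\theta\,ds\Big|^2\le\Big(\delta+\frac{2\pi}\mu\Big)\int_{s_0}^{s_0+\delta}|\rho_\theta|^2\,ds.
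$$

Together these coordinates therefore contribute at most $(8\delta/(\mu L))^{1/2}$ per interval, on average over $l$. Adding over the intervals gives the bound $C\big(L\lambda\delta^2+\delta/\mu+(\mu L\delta)^{-1/2}\big)$, which suffices. □

## 2 Main results

**Theorem 2.1** *Let $H$ be a real Hilbert space, $S$ a contraction, and $A$ a bounded monotone linear operator on $H$. Fix admissible parameters, and put*

$$
\Gamma=(I-S)^*(I-S)+A^*A.
$$

(a) *If $\Gamma$ is zero or Fredholm, then the sequence $\{x_n\}$ in (1.1) converges in norm to $P_\Phi y_0$ for every contraction $T$ and every $y_0\in H$.*

(b) *Otherwise, for every $\varepsilon_0\in(0,1)$ there are an orthogonal operator $T$ with $\|T-I\|_1\le\varepsilon_0$ and a unit vector $y_0$ such that*

$$
x_n\rightharpoonup P_\Phi y_0,\qquad \|x_n-P_\Phi y_0\|\ge1-\varepsilon_0\quad\text{for all } n.
$$

*For this $T$, norm convergence fails on an open dense set of starting points.*

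*Proof* **Step 1. Proof of (a).** Suppose $\Gamma=0$. Then the contractions $y_0\mapsto x_n$ commute with $T$, and we can argue as in [8]. They fix $\ker(I-T)$. By Lemma 1.2 they tend to zero on the range of $I-T$, which is dense in $\ker(I-T)^\perp$.

Suppose $\Gamma$ is Fredholm. Then $\operatorname{dist}(x_n,\ker\Gamma)^2\le C\langle\Gamma x_n,x_n\rangle\to0$, and $\ker\Gamma$ is finite-dimensional. So the weakly convergent sequence $\{x_n\}$ is relatively compact, and it converges in norm.

**Step 2. Reduction of (b) to a model.** We regard a complex Hilbert space as a real one, with $\langle\cdot,\cdot\rangle$ the real part of its inner product. Orthogonality of vectors refers to this real inner product. Steps 3–9 prove the following.

**Claim.** *For every $\varepsilon\in(0,1)$ there exist a complex Hilbert space $K$, which is an orthogonal sum of countably many finite-dimensional blocks, a unitary $U$ on $K$ with $\|U-I\|_1\le\varepsilon$, a vector $u$ with $0<\|u\|\le1$, and vectors $z_n\perp u$ such that:*

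(i) *$\|z_0\|\ge1-\varepsilon$, $\|z_n\|\le1+\varepsilon$, and each block is orthogonal to all but finitely many $z_n$;*

(ii) *with $\Xi_n=|U^n-I|+|U-I|$, there are $E_n,p_n\in K$ and $\varphi_n\in\mathbb R$ satisfying*

$$
z_{n+1}-z_n-\beta_n(U^n-I)z_n=E_n+\varphi_nu+\Xi_np_n,\tag{2.1}
$$

$$
\sum_n\big(\|E_n\|+\varphi_n^2+\|p_n\|^2+\|(U^n-I)z_n\|^2\big)\le\varepsilon.\tag{2.2}
$$

Assume the Claim. Since $\Gamma\neq0$, we can fix a unit vector $e_0$ in its range. Then $\langle x,e_0\rangle^2\le C\langle\Gamma x,x\rangle$ for all $x$.

Vectors lying in finitely many blocks are dense in $u^\perp$, so $u^\perp$ has an orthonormal basis $e_1',e_2',\dots$ of such vectors. By (i), there are $n_m\ge0$ with $z_n\perp e_m'$ for $n>n_m$.

As $\Gamma$ is positive and not Fredholm, every closed subspace of finite codimension contains unit vectors $e$ with $\|(S-I)e\|+\|Ae\|$ arbitrarily small. We have $\|(S^n-I)e\|\le n\|(S-I)e\|$ and $\|(R_n-I)e\|\le r_n\|Ae\|$. By (1.2), we can therefore extend $e_0$ to an orthonormal sequence with

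$$
\sum_{n\le n_m+1}\big(\|(S^{*n}-I)e_m\|+\|(R_n^*-I)e_m\|\big)\le2^{-m}\varepsilon,\qquad m\ge1.
$$

Identify $K$ with a subspace of $H$ through $u/\|u\|\mapsto e_0$ and $e_m'\mapsto e_m$. Expanding $z_n$ in this basis gives

$$
\|(R_0^*-I)z_0\|+\sum_n\big(\|(S^{*n}-I)z_n\|+\|(R_{n+1}^*-I)z_n\|\big)\le2\varepsilon.\tag{2.3}
$$

Let $T=U$ on $K$ and $T=I$ on $K^\perp$, and take $y_0=z_0/\|z_0\|$. Since $T^n$ is orthogonal, (1.1) and (2.1) yield

$$
\begin{aligned}
\langle x_{n+1},z_{n+1}\rangle-\langle x_n,z_n\rangle={}&\langle x_{n+1}-x_n,z_{n+1}-z_n\rangle-\beta_n\langle(T^n-I)x_n,(T^n-I)z_n\rangle\\
&+\langle x_n,E_n+\varphi_nu+\Xi_np_n\rangle\\
&+\gamma_n\langle x_n,(S^{*n}-I)z_n\rangle+\langle y_{n+1},(R_{n+1}^*-I)z_n\rangle.
\end{aligned}
$$

By (ii), $\sum\|z_{n+1}-z_n\|^2\le C\varepsilon$. Also $\sum\langle x_n,u\rangle^2\le C$ by the choice of $e_0$, and

$$
|\langle x_n,\Xi_np_n\rangle|\le\big(\|(T^n-I)x_n\|+\|(T-I)x_n\|\big)\|p_n\|.
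$$

Lemma 1.2, (2.2), (2.3) and the Cauchy–Schwarz inequality now bound the total variation of $\langle x_n,z_n\rangle$ by $C\sqrt\varepsilon$, with $C$ independent of $\varepsilon$. Since $\langle x_0,z_0\rangle\ge1-3\varepsilon$ and $z_n\rightharpoonup0$, we get

$$
\liminf_n\|x_n-P_\Phi y_0\|\ge\frac{1-3\varepsilon-C\sqrt\varepsilon}{1+\varepsilon}.
$$

The norms on the left are nonincreasing, so a small $\varepsilon$ gives the inequality in (b). The starting points with norm convergence form a closed subspace, because the maps $y_0\mapsto x_n$ are contractions. This subspace is proper, so its complement is open and dense.

It remains to prove the Claim. As in [11–13], we pass a vector through successive finite-dimensional blocks with summable losses. There are two kinds of blocks, called *combs* and *switches*. A comb holds the vector almost orthogonal to $u$ for a long time. A switch is a block on which $U^n$ is close to the identity during a short window of indices $n$. In that window the constraint $z_n\perp u$ couples the switch to the combs and moves the vector to the next comb. Steps 3 and 4 adapt two ideas from quantum optics: storage in a frequency comb [15], and absorption and emission by a tunable coupling [16].

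**Step 3. The combs.** Put $a=10^4$ and $\kappa=10^7$. No exponent below is optimized. Let

$$
t_n=\sum_{m<n}m\beta_m,\qquad Q_k=2^k,\qquad\Delta_k=Q_k^{3\kappa+10},\qquad\Omega_k=Q_k^8/\Delta_k,\qquad\tau_k=C_0Q_k^{\kappa+10}.
$$

Let $J$ be a large integer. Switches are indexed by $j\ge J$, and combs by $k\ge J-1$. Constants implied by $O$, $\lesssim$ and $\asymp$ do not depend on $J$, on the indices, or on the random choices below. All estimates are for $J$ sufficiently large.

For $j\ge J$, choose independent, uniformly distributed integers

$$
N_j\in(Q_j^{2\kappa},2Q_j^{2\kappa}],\qquad l_j\in(Q_j^{600},2Q_j^{600}].
$$

Put $c_j=t_{N_j}$ and $c_{J-1}=-2\Delta_{J-1}$. The $j$th *window* is $W_j=\{n:|n-N_j|\le\tau_j\}$. Since $\liminf\beta_n>0$, we can fix the integer $C_0$ so that $[t_{N_j-\tau_j},t_{N_j+\tau_j}]$ always contains $[c_j-2\Delta_j,c_j+2\Delta_j]$.

Fix a smooth $\psi\ge0$ supported in $[0,1]$ such that $\psi^\star=\int\psi(\vartheta)\psi(\cdot+\vartheta)\,d\vartheta$ has norm one in $L^2(\mathbb R)$. Put

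$$
\ell_k=(c_{k+1}-c_k)/\Delta_k-1\asymp Q_k^{\kappa-10}.
$$

The comb $K_k$ is the subspace of $L^2(\mathbb R/\ell_k\mathbb Z)$, with Lebesgue measure, spanned by the exponentials of angular frequency at most $Q_k$ in modulus. On $K_k$ define the self-adjoint operator $B=\Omega_k+i\Delta_k^{-1}\partial$, where $\partial$ is differentiation. Its spectrum lies in $[\Omega_k/2,2\Omega_k]$.

Regard $\psi$ and $\psi^\star$ also as functions on this circle. By smoothness, projection onto $K_k$ changes each of them by $O(Q_k^{-3\kappa})$. Let $v_k$ be the projection of $\psi$, which is real-valued. With $\sigma=(t-c_k)/\Delta_k$, define

$$
\zeta_k(t)=e^{i\Omega_kt}\int_0^{\ell_k}\psi(\sigma-\vartheta)\,v_k(\cdot-\vartheta)\,d\vartheta,
$$

where the scalar factor $\psi(\sigma-\vartheta)$ is not periodized. Then $\zeta_k$ vanishes outside $(c_k,c_{k+1})$, and integration by parts gives

$$
\frac{d\zeta_k}{dt}=iB\zeta_k+\frac{\psi(\sigma)-\psi(\sigma-\ell_k)}{\Delta_k}\,e^{i\Omega_kt}v_k.\tag{2.4}
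$$

If $v_k$ is replaced by $\psi$, the integral defining $\zeta_k$ lies pointwise between $0$ and $\psi^\star(\cdot-\sigma)$. For $2\le\sigma\le\ell_k-1$ it equals $\psi^\star(\cdot-\sigma)$ and vanishes on the support of $\psi$. Hence $\|\zeta_k\|\le1$ everywhere, and

$$
1-\|\zeta_k(t)\|+|\langle\zeta_k(t),v_k\rangle|\lesssim Q_k^{-3\kappa}\qquad(c_k+2\Delta_k\le t\le c_{k+1}-2\Delta_k).\tag{2.5}
$$

**Step 4. The transfer to be performed in a window.** In Steps 4–8 we fix $j$ and omit it from $Q,\Delta,\tau,N,l$. We use the variable $s=(t-c_j)/\Delta$, and primes on functions denote $d/ds$. Put $s_n=(t_n-c_j)/\Delta$ and $\mathcal I=[s_{N-\tau},s_{N+\tau}]$. Then

$$
|\mathcal I|\asymp1,\qquad s_{n+1}-s_n=n\beta_n/\Delta\asymp1/\tau\quad(n\in W_j).
$$

Let $q:\mathcal I\to[-1,1]$ be the piecewise linear function with $q(s_n)=(n-N)/\tau$. It satisfies $q'\asymp1$.

On the combs put

$$
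\hat B=\Delta B,\qquad\omega_k=\Delta\Omega_k=2^{(3\kappa+2)(j-k)}Q^8,\qquad\hat v_k=2^{a(j-k)}v_k.
$$

Call $K_k$ *near* if $\omega_k\le Q^{900}$, and *intermediate* if $\omega_k>Q^{900}$ and $k\ge3j/4$. All combs with $k\ge j-1$ are near, and all near combs have $k\ge3j/4$. Let $v$ and $v^\flat$ be the sums of the $\hat v_k$ over the near and the intermediate combs, respectively. For $k\le j$ we have $2^{a(j-k)}\le\omega_k^{1/900}$. Therefore

$$
\|v\|\lesssim Q,\qquad\|v^\flat\|\lesssim Q^a,\qquad\|\hat B^{-1}v^\flat\|\lesssim Q^{-899}.\tag{2.6}
$$

Let $\zeta=\zeta_{j-1}+\zeta_j$. The two terms are never nonzero simultaneously. In the rest of this step, $k\in\{j-1,j\}$. Write (2.4) as $\zeta_k'=i\hat B\zeta_k+f_ke^{i\Omega_kt}\hat v_k$, and put $g_k=\langle\zeta_k,e^{i\Omega_kt}\hat v_k\rangle$. By their explicit formulas, $f_k,g_k,f_k',g_k'$ are all $O(1)$. Since $e^{-i\Omega_kt}\zeta_k$ and $v_k$ are real-valued,

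$$
\langle\zeta,v\rangle=\sum_kg_k\cos\Omega_kt,\qquad(\|\zeta\|^2)'=2\sum_kf_kg_k.
$$

Define

$$
b=(1+Q^{-2}-\|\zeta\|^2)^{1/2},\qquad h=\frac2b\sum_kf_k\cos\Omega_kt.
$$

Here $b$ is the amplitude that the switch should hold, and $h$ is the coupling that it should provide. We have $Q^{-1}\le b\le2$, $|b'|\lesssim Q$ and $|(1/b)'|\lesssim Q^3$. Hence $|h'|\lesssim Q^9$, and $|h|\le C_1Q$ for a constant $C_1$. Direct calculation gives

$$
\rho_1:=\zeta'-i\hat B\zeta-hbv=-\sum_kf_k\big(e^{i\Omega_kt}(v-\hat v_k)+e^{-i\Omega_kt}v\big),
$$

$$
\rho_2:=b'+h\langle\zeta,v\rangle=\frac1b\sum_kf_kg_k\cos2\Omega_kt.
$$

The spectrum of $\hat B$ is at distance at least $Q^8$ from $-\omega_k$. On the combs other than $K_k$, it is at distance at least $Q^8/2$ from $\omega_k$. Integrating the exponentials and using (1.3), we find

$$
\|e^{-is\hat B}\rho_1\|_*\lesssim Q^{-7},\qquad\|\rho_2\|_*\lesssim Q^{-5}.\tag{2.7}
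$$

**Step 5. The switch.** Divide $[-1,1]$ into $Q^{14}$ equal cells. On each cell, let $\varsigma$ be a constant random sign whose mean, given all the $N_k$, is the value of $h/(C_1Q(q+2))$ at the left endpoint of the cell. The signs are generated from fresh independent uniform variables, one for each cell and each $j$.

Put $\eta_0=C_1Q(q+2)\varsigma(q)$. Its conditional mean differs from $h$ by $O(Q^{-5})$. Let $Y$ be a Hilbert-space-valued function on $\mathcal I$, determined by the $N_k$, with $\|Y\|\lesssim Q$. The integrals of $\eta_0Y$ over the preimages of the cells are conditionally independent and have norm $O(Q^{-12})$. Doob's maximal inequality gives

$$
\mathbb E\|(\eta_0-h)Y\|_*\lesssim Q^{-4}+(Q^{14}Q^{-24})^{1/2}\lesssim Q^{-4}.\tag{2.8}
$$

Let $q_1,\dots,q_M$ be the points at which $\varsigma$ changes sign, and let $q_0=-2$. The switch is $K_j'=\mathbb C^{M+1}$. On it define

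$$
B=\operatorname{diag}\Big(\frac{2\pi l}{N+\tau q_m}\Big)_{m=0}^M,\qquad D(q)=\operatorname{diag}(q-q_m)_{m=0}^M,\qquad w=(1,Q^{-20},\dots,Q^{-20}).
$$

Note that $1\le\|w\|\le2$. Put

$$
\lambda=\frac{2\pi\tau\Delta}{N^2}\asymp Q^{20},\qquad\Lambda=l\lambda\asymp Q^{620},\qquad\hat w=\hat w_j=\frac{\Lambda w}{C_1Q},\qquad\|\hat w\|\asymp Q^{619}.
$$

Having done this for all $j$, we define

$$
K=\bigoplus_kK_k\oplus\bigoplus_jK_j',\qquad U=e^{iB},\qquad u=\sum_kQ_k^{-a}v_k+\sum_jQ_j^{-a}\hat w_j.
$$

Then $0<\|u\|\le1$. The components of $Q^au$ in the near combs, the intermediate combs and $K_j'$ are $v$, $v^\flat$ and $\hat w$.

Let $G(q)$ be the compression of $iD(q)$ to the real hyperplane $w^\perp\subset K_j'$. It is skew-adjoint, sends a real vector $z\perp w$ to $iDz$, and sends imaginary vectors to real ones. For all but at most one $m$ we have $|q-q_m|\ge Q^{-14}$. If $z\perp w$ is real, its exceptional coordinate has modulus at most $2Q^{20}$ times the norm of the remaining ones. Thus $\|Dz\|\gtrsim Q^{-34}\|z\|$.

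It follows that the nonzero eigenvalues of $G$ have modulus $\gtrsim Q^{-34}$ and that $\ker G$ is one-dimensional. The kernel is spanned by

$$
\mathbf e(q)=i\varsigma(q)\frac{D(q)^{-1}w}{\|D(q)^{-1}w\|}.
$$

Multiplying the numerator and denominator by $\prod_{m\ge1}(q-q_m)$ shows that $\mathbf e$ extends smoothly across the $q_m$. Differentiating $G\mathbf e=0$ and using $\mathbf e'\perp\mathbf e$, we get $\|\mathbf e'\|\lesssim Q^{34}$.

Finally, put

$$
d=\frac{i\Lambda D\hat w}{\|\hat w\|^2}=\frac{iC_1QDw}{\|w\|^2}\in w^\perp,\qquad\eta=\langle\mathbf e,d\rangle.
$$

Then $\|d\|+\|d'\|\lesssim Q$, and

$$
\eta=\eta_0\Big(1+(q+2)^2Q^{-40}\sum_{m\ge1}(q-q_m)^{-2}\Big)^{-1/2}.
$$

Hence $|\eta-\eta_0|\lesssim Q\sum_{m\ge1}\min\{1,Q^{-40}(q-q_m)^{-2}\}$, and so $\int_{\mathcal I}|\eta-\eta_0|\lesssim Q^{-5}$. Thus (2.8) also holds with $\eta$ in place of $\eta_0$.

**Step 6. The switch performs the transfer.** For $\xi$ in the sum of the near combs and $\chi\in w^\perp$, solve

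$$
\xi'=i\hat B\xi+\langle\chi,d\rangle v,\qquad\chi'=\Lambda G\chi-\langle\xi,v\rangle d,\tag{2.9}
$$

with $(\xi,\chi)=(\zeta,b\mathbf e)$ at the left endpoint of $\mathcal I$. The system is skew-adjoint, so $\|\xi\|^2+\|\chi\|^2=1+Q^{-2}$.

Apply Lemma 1.3 with $M_0=i\hat B\oplus\Lambda G$ and $X^\circ=(\zeta,b\mathbf e)$. The remaining terms of (2.9) form $M_1$, and $\|M_1\|\lesssim Q^2$. The residual is

$$
\big(\rho_1+(h-\eta)bv,\ \ \rho_3\mathbf e+\rho_4\big),
$$

where

$$
\rho_3=\rho_2+(\eta-h)\langle\zeta,v\rangle,\qquad\rho_4=b\mathbf e'+\langle\zeta,v\rangle(d-\eta\mathbf e).
$$

By (2.7) and (2.8),

$$
\mathbb E\big\|e^{-is\hat B}\big(\rho_1+(h-\eta)bv\big)\big\|_*+\mathbb E\|\rho_3\|_*\lesssim Q^{-4}.
$$

Let $V$ be the propagator of $\Lambda G$. The functions $\rho_4$ and $\mathbf e'$ are orthogonal to $\ker G$ and have norm $O(Q^{34})$. Neither they nor $G$ depend on $l$. Averaging over $l$ by Lemma 1.4 gives

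$$
\mathbb E\|V^{-1}\rho_4\|_*+\mathbb E\|V^{-1}\mathbf e'\|_*\lesssim Q^{34+20+34-100}=Q^{-12}.
$$

Since $(V^{-1}\mathbf e)'=V^{-1}\mathbf e'$ and $|\rho_3|\lesssim Q$, we also have

$$
\|V^{-1}\rho_3\mathbf e\|_*\le\|\rho_3\|_*+O(Q)\|V^{-1}\mathbf e'\|_*.
$$

By Lemma 1.3, the expected maximal distance between $(\xi,\chi)$ and $(\zeta,b\mathbf e)$ is $O(Q^{-2})$. Thus, outside an event of probability $O(Q^{-1})$,

$$
\sup_{\mathcal I}\big(\|\xi-\zeta\|+\|\chi-b\mathbf e\|\big)\le Q^{-1}.\tag{2.10}
$$

**Step 7. Return to discrete time.** Put

$$
y=\langle\xi,v\rangle,\qquad\phi=\langle\chi,d\rangle-\frac{y'}{\|\hat w\|^2},\qquad\chi_1=\chi-\frac{y\hat w}{\|\hat w\|^2},\qquad Z=\xi+\chi_1+i\phi\hat B^{-1}v^\flat.
$$

Then $\langle Z,Q^au\rangle=y-y+0=0$. From (2.9), almost everywhere,

$$
\|\xi'\|\lesssim Q^{900},\qquad\|\chi'\|\lesssim Q^{620},\qquad\|\xi''\|\lesssim Q^{1800}.
$$

Hence $|\phi|\lesssim Q$, $|\phi'|\lesssim Q^{621}$ and $\|Z-\xi-\chi\|\lesssim Q^{-1}$. The definitions of $G$ and $d$ give $\Lambda G\chi=i\Lambda D\chi+\langle\chi,d\rangle\hat w$, and therefore

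$$
\chi_1'=i\Lambda D\chi_1+\phi\hat w.
$$

Let $\Theta(s)$ equal $\hat B$ on the near and intermediate combs and $\Lambda D(q(s))$ on $K_j'$. Then $\|\Theta Z\|\lesssim Q^{a+1}$. The function

$$
\Psi:=i\Theta Z+\phi(v+v^\flat+\hat w)=i\hat B\xi+\phi v+i\Lambda D\chi_1+\phi\hat w
$$

has Lipschitz constant $O(Q^{1800})$. By (2.6),

$$
Z'-\Psi=\frac{y'v}{\|\hat w\|^2}+i\phi'\hat B^{-1}v^\flat=O(Q^{-1}).
$$

Define $z_n=Z(s_n)$ for $n\in W_j$. For $N-\tau\le n<N+\tau$, the last two estimates give

$$
z_{n+1}-z_n=\frac{n\beta_n}\Delta\Psi(s_n)+O\Big(\frac1{Q\tau}\Big).
$$

On the near and intermediate combs, $\|nB\|\lesssim Q^{-\kappa/4}$ for $n\in W_j$. On $K_j'$,

$$
nB-2\pi l=\operatorname{diag}\Big(\frac{2\pi l\tau\,(q(s_n)-q_m)}{N+\tau q_m}\Big).
$$

These entries are $O(Q^{610-\kappa})$, and they equal $1+O(\tau/N)$ times those of $(n/\Delta)\Lambda D$. So, on all these blocks, each eigenvalue of $U^n-I$ is $1+O(Q^{-\kappa/4})$ times the corresponding eigenvalue of $i(n/\Delta)\Theta(s_n)$. Consequently $\|(U^n-I)z_n\|\lesssim Q^{a+1}/\tau$ on $W_j$, and for $N-\tau\le n<N+\tau$,

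$$
z_{n+1}-z_n-\beta_n(U^n-I)z_n=\varphi_nQ^{-a}(v+v^\flat+\hat w)+O\Big(\frac1{Q\tau}\Big),\tag{2.11}
$$

where

$$
\varphi_n=Q^a\,\frac{n\beta_n}\Delta\,\phi(s_n)=O(Q^{a+1}/\tau).
$$

**Step 8. The remaining blocks.** Write

$$
Q^{-a}(v+v^\flat+\hat w)=u-u^{\rm far}-u^{\rm rest}.
$$

Here $u^{\rm far}$ is the component of $u$ in the switches of index at least $9j/8$. It satisfies

$$
\|u^{\rm far}\|\lesssim Q^{9(619-a)/8}\le Q^{-a-2}.
$$

The vector $u^{\rm rest}$ lies in the combs of index below $3j/4$ and in the switches of index below $9j/8$ other than $K_j'$. The eigenvalues $\theta$ of $B$ on these blocks satisfy $Q^{-9\kappa/4-2}\lesssim\theta\le1$. Put $\delta=Q^{-\kappa/3}$, and let $u_n^{\rm res}$ be the component of $u^{\rm rest}$ in the spectral subspace where $\Xi_n<\delta$. Only eigenvalues $\theta\le2\delta$ contribute to it.

Fix the offset $n-N\in[-\tau,\tau]$ and a number $\theta\le2\delta$ in the above range. Then

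$$
\mathbb P\big(|e^{in\theta}-1|<2\delta\big)\lesssim\delta.\tag{2.12}
$$

Indeed, $n\theta\asymp Q^{2\kappa}\theta$ is much larger than $\delta$, so $n\theta$ must lie within $O(\delta)$ of a nonzero multiple of $2\pi$. There are $O(Q^{2\kappa}\theta)$ available multiples, and each accounts for $O(\delta/\theta)$ of the $Q^{2\kappa}$ values of $N$.

The comb $K_k$ depends only on $N_k$ and $N_{k+1}$. Among the $N$'s, the switch $K_k'$ depends only on $N_{k-1},N_k,N_{k+1}$. So the eigenvalues and the coordinates of $u$ on the blocks under consideration are independent of $N=N_j$, except on $K'_{j\pm1}$. On each of these two switches, every eigenvalue satisfies $n\theta=n\theta_0+O(Q^{610-\kappa})$, where $\theta_0=2\pi l_{j\pm1}/N_{j\pm1}$ is independent of $N$. There we apply (2.12) to $\theta_0$.

It follows that $\mathbb E\|u_n^{\rm res}\|^2\lesssim\delta$ for each offset. By Markov's inequality, outside an event of probability $O(Q^{-1})$,

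$$
\frac1\tau\sum_{n\in W_j}\|u_n^{\rm res}\|\le Q^{-a-2}.\tag{2.13}
$$

Assume (2.13), and set

$$
p_n=-\varphi_n\Xi_n^{-1}(u^{\rm rest}-u_n^{\rm res}),
$$

so that $\|p_n\|\le|\varphi_n|/\delta$. Let $E_n$ be the error term in (2.11) minus $\varphi_n(u^{\rm far}+u_n^{\rm res})$. Then (2.1) holds for $N-\tau\le n<N+\tau$. The contribution of the window to (2.2) is

$$
O\big(Q^{-1}+Q^{2a+2}\delta^{-2}\tau^{-1}\big)=O(Q^{-1}).
$$

**Step 9. Completion of the model.** The exceptional probabilities have sum $O(Q_J^{-1})$. We may therefore fix an outcome for which (2.10) and (2.13) hold for all $j\ge J$.

For $n$ between $W_k$ and $W_{k+1}$, let $z_n$ be the projection of $\zeta_k(t_n)$ onto $v_k^\perp$. Use the same definition, with $k=J-1$, for all $n\ge0$ preceding $W_J$. Then $z_n\perp u$, and $\|z_n-\zeta_k(t_n)\|\lesssim Q_k^{-3\kappa}$ by (2.5).

Each such stretch has $O(Q_k^{2\kappa})$ indices. Along it, $\zeta_k(t_{n+1})=e^{in\beta_nB}\zeta_k(t_n)$, and $\|nB\|\lesssim Q_k^{-\kappa-2}$ on $K_k$. Take $\varphi_n=0$ and $p_n=0$, and define $E_n$ by (2.1). Since

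$$
|e^{i\beta\vartheta}-1-\beta(e^{i\vartheta}-1)|\le\vartheta^2\qquad(0\le\beta\le1),
$$

the steps within the stretch contribute $O(Q_k^{-4})$ to (2.2).

At both endpoints of $W_j$ we have $b\lesssim Q_j^{-1}$ by (2.5), so $\|Z-\zeta\|\lesssim Q_j^{-1}$ by (2.10). The steps entering and leaving $W_j$ can therefore be treated in the same way, with an additional error $O(Q_j^{-1})$ in $E_n$. Altogether, the sum in (2.2) is $O(Q_J^{-1})$.

We also have $\|z_n\|=1+O(Q_J^{-1})$ for all $n$. For $n\in W_j$, the vector $z_n$ lies in $K_j'$ and the combs of index at least $3j/4$, and between $W_k$ and $W_{k+1}$ it lies in $K_k$. So each block is eventually orthogonal to $z_n$.

Finally, $K_k$ has dimension $O(Q_k^\kappa)$, and $\|B\|\lesssim Q_k^{-3\kappa}$ there. The switch $K_j'$ has dimension $O(Q_j^{14})$, and $\|B\|\lesssim Q_j^{600-2\kappa}$ there. Hence $\|U-I\|_1=O(Q_J^{-1})$. Taking $J$ large proves the Claim, and with it the theorem. □

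**Remark 2.2** Part (a) rests on known arguments, and the new assertion is (b). It shows that no admissible choice of parameters upgrades the conclusion of [1, Theorem 2.1] to norm convergence, even for linear data. In contrast with [11–13], the schedule and all operators but one are given in advance. The operator $T$ depends on these data.

Taking $A=0$, we obtain the following.

**Corollary 2.3** *Let $S$ be a contraction on a real Hilbert space $H$, and fix admissible weights. The iteration*

$$
x_{n+1}=\alpha_nx_n+\beta_nT^nx_n+\gamma_nS^nx_n
$$

*converges in norm for every contraction $T$ and every $x_0$ if and only if $S=I$ or $I-S$ is Fredholm. In particular, if $H$ is infinite-dimensional and $S$ is the orthogonal projection onto, or the reflection in, a closed hyperplane through the origin, then norm convergence fails for some orthogonal $T$.*

*Proof* By (1.2), $\ker(I-S)=\ker(I-S^*)$. Hence $(I-S)^*(I-S)$ is Fredholm exactly when $I-S$ is. □

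Taking $S=I$, we obtain the corresponding result for the one-mapping scheme of [1, Corollary 2.3].

**Corollary 2.4** *Let $A$ be a bounded monotone linear operator on a real Hilbert space. Let $\alpha_n\in[0,1]$, $\liminf\alpha_n(1-\alpha_n)>0$ and $\inf r_n>0$. The iteration*

$$
x_n=(I+r_nA)^{-1}y_n,\qquad y_{n+1}=\alpha_nx_n+(1-\alpha_n)T^nx_n
$$

*converges in norm for every contraction $T$ and every $y_0$ if and only if $A$ is zero or Fredholm.*

*Proof* Apply Theorem 2.1 with $S=I$ and the weights $\alpha_n/2$, $1-\alpha_n$, $\alpha_n/2$. Monotonicity gives $\ker A=\ker A^*$, so $A^*A$ is Fredholm exactly when $A$ is. □

**Remark 2.5** Suppose the parameters are constant, and replace $T^n,S^n$ in (1.1) by $T,S$. The scheme then iterates a single averaged linear operator, so it converges in norm for all $T$, $S$ and $A$ by the Baillon–Bruck–Reich theorem [6]; see also [8, Fact 1.2]. For constant parameters, the failure in Theorem 2.1(b) is therefore caused by the powers alone.
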